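# Universal sampling with strongly and symmetrically coupled spiking neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks of leaky integrate-and-fire neurons with symmetric weights and Poisson background are commonly treated as approximate Boltzmann machines. We study what they can sample at strong coupling. We consider identical conductance-based neurons with independent background input, no delays, no self-connections, and renewing exponential synapses whose time constant equals the refractory period. We prove that, with polynomially many hidden neurons and precisely set, polynomially large weights, such a network can simulate any Markov chain whose steps are computed by a Boolean circuit. No external clock or prepared initial state is needed. These networks can therefore sample to arbitrary accuracy from any Boltzmann distribution, from any efficiently samplable distribution in polynomial time and, given exponential time, from any distribution generated in polynomial space. Approximating their long-run firing rates is PSPACE-hard. Unless the polynomial hierarchy collapses, some of their long-run distributions cannot be approximated by any energy-based model of polynomial size, even one with hidden units.

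### Introduction

The sampling hypothesis reads the variability of cortical activity as a representation of uncertainty: a network encodes a distribution by the time it spends in each state [1]. For spiking neurons, this state can be defined through the refractory period,

$$z_k(t)=1\iff\text{neuron }k\text{ fired in }(t-\tau_{\rm ref},t].\tag{1}$$

Buesing et al. [2] proved that stochastic model neurons with rectangular postsynaptic potentials (PSPs) and symmetric weights $W$ sample exactly from

$$p_{\rm B}(z)\propto\exp\left(z^{\mathsf T}Wz/2+z^{\mathsf T}b\right).\tag{2}$$

Petrovici et al. [3] carried this scheme over to deterministic leaky integrate-and-fire (LIF) neurons under Poisson bombardment. In simulations, their networks approximate (2) well, even when they are large and strongly coupled. A systematic error remains, which they attribute to the shape of the PSPs.

This leaves two questions. Can networks of this kind reach arbitrary accuracy? And is their stationary distribution always close to that of some Boltzmann machine, perhaps with corrected weights, higher-order terms or hidden units?

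Later studies have retained the Boltzmann description and reduced the error by training [4,5]. Exact or asymptotically exact schemes have been obtained for other models, with self-interactions [6] or with stochastic intensities and rectangular memory windows [7]. An energy can always be defined as the negative logarithm of the stationary distribution [8], but this does not say whether it can be computed.

Spiking networks with directed connections have long been known to simulate digital circuits [9]. Symmetric weights are a serious obstacle, since in classical networks they force relaxation in an energy landscape [10]. Hopfield networks can carry out polynomial-space computations, but as transients from a prepared state and with exponentially large weights [11,12]. Closest to our construction, Goles et al. [13] showed that predicting symmetric majority networks is PSPACE-complete under an externally imposed block-sequential update schedule. None of these results concerns the stationary distribution of an autonomous, noisy, symmetric network.

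Here we show that, for the neuron and synapse model of [3], the answer to the first question is yes if hidden neurons and strong weights are allowed. The answer to the second is no, unless the polynomial hierarchy collapses. We start by describing how a single neuron responds to strong input. We then construct a four-neuron clock that starts from every initial state, and use it to drive arbitrary Markov chains. Finally, we compare the resulting distributions with energy-based models.

### LIF dynamics under strong drive

We consider $K$ identical neurons with

$$C_{\rm m}\dot u_k=g_{\rm l}(E_{\rm l}-u_k)+I_k^{\rm ext}+\sum_jw_{kj}x_j(E_{kj}-u_k)+g_k^{\rm exc}(E_{\rm exc}-u_k)+g_k^{\rm inh}(E_{\rm inh}-u_k).\tag{3}$$

A neuron fires when $u_k$ reaches $\vartheta$ and is then held at $\varrho$ for a time $\tau_{\rm ref}$, where $E_{\rm inh}<\varrho<\vartheta<E_{\rm exc}$. As in [3], recurrent synapses are renewing: the *trace* of neuron $j$ is $x_j=e^{-a_j/\tau_{\rm syn}}$, where $a_j$ is the time since its last spike. The conductances $g_k^{\rm exc}$ and $g_k^{\rm inh}$ are independent stationary Poisson trains with positive rates and weights, filtered exponentially with time constant $\tau_{\rm syn}$.

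Again following [3], we set $\tau_{\rm syn}=\tau_{\rm ref}$, and we use this as the unit of time. A network is *symmetric* if $w_{kj}=w_{jk}\ge0$, $w_{kk}=0$ and $E_{kj}=E_{jk}\in\{E_{\rm exc},E_{\rm inh}\}$. We choose only the recurrent synapses and the constant currents $I_k^{\rm ext}$. All other parameters are fixed, for instance at the values used in [3], and our constants may depend on them.

Evaluating all currents at threshold turns (3) into

$$C_{\rm m}\dot u_k=H_k+\xi_k+g_k^{\rm tot}(\vartheta-u_k),\qquad H_k=I_k+\sum_jJ_{kj}x_j.\tag{4}$$

Here $J_{kj}=w_{kj}(E_{kj}-\vartheta)$, $I_k=I_k^{\rm ext}+g_{\rm l}(E_{\rm l}-\vartheta)$, $\xi_k$ is the background current at threshold, and $g_k^{\rm tot}$ is the total conductance. Every symmetric zero-diagonal $J$ and every $I$ can be realized. In our networks their entries are integers in a fixed unit of current. The *cost* of a network is the largest of $K$, $|J_{kj}|$ and $|I_k|$.

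An *initial state* consists of arbitrary spike ages and, for non-refractory neurons, arbitrary potentials in the invariant range

$$[\vartheta-D_k,\vartheta),\qquad D_k=\vartheta-E_{\rm inh}+\max(0,-I_k)/g_{\rm l}.$$

It may depend on the past of the background.

Our construction has one large integer parameter $T$. We write

$$\Lambda=\lceil e^T\rceil,\qquad\eta=\Lambda^{-1/2},\qquad h_k=H_k/\Lambda.$$

Apart from very rare background fluctuations, a neuron cannot fire while $h_k\le-1$, and a non-refractory neuron fires within a time $\eta$ while $h_k\ge1$ (see AI). The high-conductance state is essential for the second property, because it lets even a deeply hyperpolarized neuron respond quickly.

### A clock from symmetric synapses

Suppose that two neurons fire in quick succession. The second sees the PSP of the first at full strength. When the first leaves its refractory period, the PSP of the second has decayed to about $1/e$. A symmetric synapse thus acts asymmetrically, in a direction set by the order of the spikes.

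We exploit this with four neurons $\mathsf{P,A,B,C}$:

$$\begin{aligned}
\Lambda^{-3}h_{\mathsf P}&=1+10^{12}x_{\mathsf A}+10^9x_{\mathsf B}+10^6x_{\mathsf C},\\
\Lambda^{-3}h_{\mathsf A}&=4/\Lambda-10^{12}(1-x_{\mathsf P})+100x_{\mathsf B}-102x_{\mathsf C},\\
\Lambda^{-3}h_{\mathsf B}&=-99-10^9(1-x_{\mathsf P})+100x_{\mathsf A}+167x_{\mathsf C},\\
\Lambda^{-3}h_{\mathsf C}&=-63-10^6(1-x_{\mathsf P})+167x_{\mathsf B}-102x_{\mathsf A}+\text{load}.
\end{aligned}\tag{5}$$

The couplings are symmetric. The load is the input from the rest of the network and will lie in $[0,0.1]$.

The pacemaker $\mathsf P$ fires continually and confines the other three neurons to short windows after its spikes. Within a window, $\mathsf A$ triggers $\mathsf B$ and $\mathsf B$ triggers $\mathsf C$. One refractory period later, the traces are too weak to restart this volley, and $\mathsf A$ remains inhibited for about $T$ time units. From every initial state, $\mathsf C$ settles into firing once every $T$ pacemaker cycles (see AII). We call these spikes *ticks*.

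### Sampling with symmetric networks

A *synchronous machine* is a list of binary variables, called gates, that are updated simultaneously. Each gate is either a coin or the conjunction of some literals (previous gate values or their negations). We represent each gate by four neurons $\mathsf{G,R,N,Y}$:

$$\begin{aligned}
h_{\mathsf G}&=3-10^7\Lambda(1-x_{\mathsf C})+10^5\Lambda x_{\mathsf R}-10^7\sum_{j\in{\rm In}(\mathsf G)}x_j,\\
h_{\mathsf R}&=-5\cdot10^4\Lambda+10^5\Lambda x_{\mathsf G}-10^4\Lambda x_{\mathsf N},\\
h_{\mathsf N}&=200-10^4\Lambda x_{\mathsf R}-100x_{\mathsf Y}-10^7\sum_{\mathsf G':\,\mathsf N\in{\rm In}(\mathsf G')}x_{\mathsf G'},\\
h_{\mathsf Y}&=2-100x_{\mathsf N}-10^7\sum_{\mathsf G':\,\mathsf Y\in{\rm In}(\mathsf G')}x_{\mathsf G'}.
\end{aligned}\tag{6}$$

The set ${\rm In}(\mathsf G)$ contains the neuron $\mathsf N$ of every gate that appears unnegated in the conjunction, and the neuron $\mathsf Y$ of every gate that appears negated. For a coin, it consists of one additional, noise-driven neuron $\mathsf Q$ with

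$$H_{\mathsf Q}=-10^{10}-10^7\Lambda x_{\mathsf G}.\tag{7}$$

The load in (5) is $10^7\Lambda^{-2}\sum_{\mathsf G}x_{\mathsf G}$, which makes the entire network symmetric.

A gate has value 1 if $\mathsf G$ fires just after the tick. The relay $\mathsf R$ stores this value in its trace, and $\mathsf Y$ (yes) or $\mathsf N$ (no) presents it at the next tick. Every synapse also acts backwards, but the backward signals are either too weak or have decayed by then (see AIII). The use of a clock to make reciprocal elements transmit in one direction goes back to parametron logic [14]. Here the network generates the clock itself. The coins draw their randomness from the Poisson background (see AIV).

**Theorem 1.** *Let $\mathcal P$ be a Markov kernel on $\{0,1\}^d$ whose step is computed from the current state and fair random bits by a Boolean circuit of size $s\ge d$. Let $0<\varepsilon,\delta<1/2$. In time ${\rm poly}(s,1/\varepsilon,\log(1/\delta))$ one can construct a symmetric network with $d$ visible neurons, and a duration $\Theta$, such that the cost and $\Theta$ obey the same polynomial bound and the following holds.*

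*From every initial state, the network can be coupled to a Markov chain $Z_0,Z_1,\dots$ with kernel $\mathcal P$, and to random times $\sigma_k$ with*

$$\sigma_0\le4\Theta,\qquad|\sigma_{k+1}-\sigma_k-\Theta|\le\varepsilon\Theta.$$

*For every $M\ge1$, with probability at least $1-M\delta$, the visible state equals $Z_k$ during all but a fraction $\varepsilon$ of $[\sigma_k,\sigma_{k+1}]$, simultaneously for all $k<M$.*

The proof is given in AV. The chain need not be reversible. Since the cost depends only logarithmically on $1/\delta$, the simulation can remain faithful for exponentially many steps. This gives control over the long-run behavior of the network.

Let $p_t(z)$ be the expected fraction of $[0,t]$ that the visible neurons spend in state $z$. A *long-run distribution* is any limit point of $p_t$ as $t\to\infty$. The visible marginal of every stationary law of the network is one. We write $\|\cdot\|$ for total variation distance.

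**Theorem 2.** *For $0<\varepsilon<1/2$ and each target $\pi$ below, there is a symmetric network with hidden neurons such that $\|p_t-\pi\|\le\varepsilon$ for every initial state and all $t\ge t_0$.*

*(a) $\pi$ is the output distribution of a circuit of size $s$ on fair random bits. The cost and $t_0$ are ${\rm poly}(s,1/\varepsilon)$.*

*(b) $\pi$ is a Boltzmann distribution (2) on $d$ variables, whose parameters have modulus and bit length at most $\lambda$. The cost is ${\rm poly}(d,\lambda,1/\varepsilon)$, and $t_0$ is such a polynomial times the mixing time of random-scan Gibbs sampling.*

*(c) $\pi$ is the law of $f(\omega)$ for uniform $\omega\in\{0,1\}^m$, where $f$ is computed by a Turing machine whose description, input, workspace and output have total size at most $s$. The cost is ${\rm poly}(s,1/\varepsilon)$, and $t_0\le2^{{\rm poly}(s)}{\rm poly}(1/\varepsilon)$.*

*In each case, the time needed to construct the network obeys a bound of the same form as its cost.*

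The proof is given in AVI. Part (b) includes the posteriors of [3], which have biases $b+y$. The binary digits of the evidence $y$ can be supplied through external currents, without changing any synapse. Part (a) shows that the network is not limited by the speed of Gibbs sampling. Combined with [15], for example, it samples zero-field Ising ferromagnets in polynomial time at every temperature.

### Comparison with energy-based models

By an *energy-based model* we mean a distribution

$$q(z)\propto\sum_{z'}F(z,z'),$$

where $z'$ is a vector of hidden bits and $F$ is a nonnegative integer computed by a Boolean circuit. Its size is the size of the circuit. Up to an exponentially small rounding error, this class contains all Boltzmann machines with polynomially many hidden units, interaction terms and parameter bits, including deep and higher-order ones.

**Theorem 3.**

*(a) Given a symmetric network, with $J$ and $I$ written in unary, and one of its neurons, it is PSPACE-hard to distinguish whether the long-run probability of $z_k=1$ is at least $0.99$ for all initial states or at most $0.01$ for all initial states.*

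*(b) There is a sequence of symmetric networks of cost ${\rm poly}(n)$ with the following property. If, for every $n$, an energy-based model of size ${\rm poly}(n)$ is within distance $1/200$ of a long-run distribution of the $n$th network, then ${\rm PSPACE}\subseteq{\rm P}^{\rm NP}/{\rm poly}$ and the polynomial hierarchy collapses.*

The proof is given in AVII. For the idealized neurons of [2], the stationary distribution is (2), so the problem in (a) lies in ${\rm BPP}^{\rm NP}$ by approximate counting [16]. Replacing them with LIF neurons thus turns a problem within the polynomial hierarchy into a PSPACE-hard one.

### Discussion

We have shown that symmetric weights do not confine LIF networks to Boltzmann-like behavior. With hidden neurons and strong coupling, the model of [3] can sample to any accuracy and run any circuit-computable Markov chain. Unless the polynomial hierarchy collapses, no correction of the weights and no polynomial number of additional energy terms can describe all of its stationary distributions. The success of the Boltzmann description must therefore rest on properties of the particular networks studied, beyond their symmetry.

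Our construction is not a model of cortex. It uses large, precisely balanced weights, and we have made no attempt to reduce its very large constants. Like the networks of [3], it ignores Dale's principle. Theorem 3 is a worst-case result about behavior that may take exponential time to emerge, so it does not conflict with the simulations of random networks in [3].

Three questions remain open. We do not know whether arbitrary accuracy is possible without hidden neurons, or whether Theorem 3 survives when individual weights stay bounded. We have also not proved that the long-run distribution of every LIF network can be computed in polynomial space.

## APPENDIX

Throughout, $T$ exceeds a constant, and the machine has $s'\le\Lambda^{1/4}$ gates. Terms $o(1)$ vanish as $T\to\infty$, uniformly in the machine and the initial state. In particular, $e^{-T}=(1+o(1))/\Lambda$, $T\eta=o(1)$, and the load in (5) is at most $0.1$.

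### Appendix I: Response of a single neuron

The background current $\xi_k$ is the difference of the two shot noises $g_k^{\rm exc}(E_{\rm exc}-\vartheta)$ and $g_k^{\rm inh}(\vartheta-E_{\rm inh})$. On a unit interval, each is bounded by its initial value plus a constant times a Poisson variable. Both terms have finite exponential moments. Hence

$$\Pr[\text{one of these currents exceeds }\Lambda/2\text{ before time }t]\le c_1K(t+1)e^{-c_2\Lambda}.\tag{8}$$

Until the end of AIV we study the *capped* network, in which the initial values and jumps of these currents are cut off at the level $\Lambda/2$. It agrees with the true network outside the event in (8), and it always satisfies $|\xi_k|\le\Lambda/2$.

At $u_k=\vartheta-D_k$, all synaptic currents in (3) are nonnegative, and the sum of the leak and external currents is positive. Thus $u_k\ge\vartheta-D_k$ at all times.

Set

$$\beta_k=\max(0,-I_k/\Lambda),\qquad\eta_k=\eta/(1+\beta_k).$$

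Every neuron in (5) and (6) has either $\beta_k=0$ or $1\le\beta_k\le\Lambda^4$.

**Lemma 1.** *For these neurons:*

*(i) There is no spike at time $t$ if $h_k(t-)\le-1$.*

*(ii) If $k$ is not refractory at time $t$, and $h_k\ge1$ until its next spike or until $t+\eta_k$, whichever comes first, then it fires by $t+\eta_k$.*

*(iii) If $h_k\ge1$ on $[t,t']$, then $x_k\ge e^{-1-\eta}$ on $[t+\eta,t']$, and the time spent with $z_k=0$ in $[t,t']$ is at most $\eta(t'-t+1)$.*

*Proof.* At a spike, $u_k=\vartheta$ and its left derivative is nonnegative. By (4), $H_k(t-)\ge-\Lambda/2$, which gives (i).

For (ii), put $v=\vartheta-u_k\le D_k$ and $U=E_{\rm exc}-\vartheta$. When $h_k\ge1$, the excitatory terms of $\sum_jJ_{kj}x_j$ add up to at least $\Lambda\beta_k$. Therefore $g_k^{\rm tot}\ge\Lambda\beta_k/U$, and

$$C_{\rm m}\dot v\le-\Lambda/2-(\Lambda\beta_k/U)\,v.$$

If $\beta_k=0$, then $v$ reaches zero within $2C_{\rm m}D_k/\Lambda=O(1/\Lambda)$. Otherwise it does so within

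$$\frac{C_{\rm m}U}{\Lambda\beta_k}\ln\left(1+\frac{2\beta_kD_k}{U}\right)=O\left(\frac{\ln\Lambda}{\Lambda\beta_k}\right).$$

Both times are at most $\eta_k$.

For (iii), statement (ii) shows that non-refractory stretches last at most $\eta$. They are separated by refractory periods of length 1. ∎

### Appendix II: Convergence of the clock

**Lemma 2.** *From every initial state there is a spike of $\mathsf C$ at a time $t_1\le3T$, preceded by a silence of $\mathsf C$ of length at least $T-1$, from which on its consecutive spike times satisfy $|t_{n+1}-t_n-T|\le2T\eta$.*

*Proof.* Since $h_{\mathsf P}\ge1$, the pacemaker fires by time $1+\eta$, and its interspike intervals lie in $[1,1+\eta]$. We call these intervals cycles and number them from 1. The *lag* of a spike is its time since the start of its cycle.

*Windows.* Without the terms containing $1-x_{\mathsf P}$, the right-hand sides for $\mathsf{A,B,C}$ in (5) are below 199. At lag $a$, we have $1-x_{\mathsf P}\ge a/2$. By Lemma 1(i), the lags of $\mathsf{A,B,C}$ are therefore below

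$$4\cdot10^{-10},\qquad4\cdot10^{-7},\qquad4\cdot10^{-4},$$

respectively. Each of them fires at most once per cycle. From cycle 2 on, any of them that has not yet fired in the current cycle has a trace below $0.369$. We consider only these cycles from now on.

*Order.* Since $167\cdot0.369+0.1<63$, neuron $\mathsf C$ can fire only after $\mathsf B$ has fired in the same cycle. Since $267\cdot0.369<99$, neuron $\mathsf B$ can fire only after $\mathsf A$ or $\mathsf C$. The spikes in a cycle thus form an initial segment of the sequence $\mathsf{A,B,C}$.

*Propagation.* Suppose that $\mathsf A$ fires and that $\mathsf B$ was silent in the previous cycle. Then $\mathsf B$ is not refractory, and for a time $\eta$,

$$\Lambda^{-3}h_{\mathsf B}\ge-99-0.4+100-o(1)>0.5.$$

So $\mathsf B$ fires within $\eta$. Likewise, if $\mathsf B$ fires and $\mathsf C$ was silent in the previous cycle, then

$$\Lambda^{-3}h_{\mathsf C}\ge-63-0.4+167-102-o(1)>1,$$

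and $\mathsf C$ fires within $\eta$.

*Start.* During the first $\eta_{\mathsf A}$ of a cycle,

$$10^{12}(1-x_{\mathsf P})\le10^{12}\eta_{\mathsf A}=o(1/\Lambda).$$

Hence a non-refractory $\mathsf A$ fires within $\eta_{\mathsf A}$ whenever, at the start of the cycle,

$$102x_{\mathsf C}-100x_{\mathsf B}\le3/\Lambda.\tag{9}$$

Suppose that $\mathsf C$ is silent in cycles $2,\dots,T+7$. By propagation, $\mathsf B$ is silent in cycles $3,\dots,T+7$, and $\mathsf A$ in cycles $4,\dots,T+7$. At the start of cycle $T+7$, however, $102x_{\mathsf C}\le102e^{-T-5}<1/\Lambda$. By (9), $\mathsf A$ fires, which is a contradiction. So $\mathsf C$ fires in some cycle $j$ with $2\le j\le T+7$.

*Period.* If $\mathsf C$ fires in cycle $j$, then all three neurons do. Until $\mathsf A$ fires again, $\mathsf B$ and $\mathsf C$ are silent and $e^{-0.0004}\le x_{\mathsf B}/x_{\mathsf C}\le1$. Consequently,

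$$2x_{\mathsf C}\le102x_{\mathsf C}-100x_{\mathsf B}\le2.05x_{\mathsf C}.$$

In the window of cycle $j+i$, for $1\le i\le T$, we have $|\ln x_{\mathsf C}+i|\le0.01$. For $i<T$, the middle expression exceeds $5/\Lambda$, so $h_{\mathsf A}\le-\Lambda^2$ and $\mathsf A$ is silent. For $i=T$, condition (9) holds.

The next volley therefore occurs in cycle $j+T$, and in it $\mathsf C$ has lag at most $3\eta$. Take $t_1$ to be this spike of $\mathsf C$ and repeat the argument. ∎

### Appendix III: Correctness of the gates

We call $[t_n,t_{n+1})$ period $n$, and $[t_n,t_n+0.02]$ its window. Every period has length between $T-0.01$ and $T+0.01$. For a given gate, let $X(n)=1$ if $\mathsf G$ fires in period $n$, and $X(n)=0$ otherwise.

**Lemma 3.** *For $n\ge2$, every conjunction gate takes at step $n+1$ the value prescribed by the gate values at step $n$. If a gate feeds no other gate, $n\ge3$ and $X(n-1)=X(n)$, then $z_{\mathsf Y}=X(n)$ throughout period $n$, except for a time of at most $\eta(T+2)$.*

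*Proof.* *Gate and relay.* Outside the windows, $1-x_{\mathsf C}\ge0.019$, so $h_{\mathsf G}\le-1$. Thus $\mathsf G$ fires at most once per period, within the window and strictly after the tick.

The relay needs $x_{\mathsf G}\ge1/2-o(1)$, so it can fire only within $0.7$ after a spike of $\mathsf G$. In period $n\ge1$, it is therefore silent after $t_n+0.72$. For $n\ge2$, it follows that $\mathsf R$ is not refractory at $t_n$ and that

$$x_{\mathsf R}(t_n)\le3/\Lambda.\tag{10}$$

After a spike of $\mathsf G$, we have $h_{\mathsf R}\ge(4\cdot10^4-o(1))\Lambda$ for a time $\eta$. Hence $\mathsf R$ fires in period $n\ge2$ exactly when $\mathsf G$ does, and follows it within $\eta$.

On $[t_n+T/2,t_{n+1}]$, every neuron of type $\mathsf G$ has trace at most $2\eta$. Since $s'\eta=o(1)$, the sums over $\mathsf G'$ in (6) contribute only $o(1)$ there.

*Storing a 1.* If $X(n)=1$, then $x_{\mathsf R}\ge0.9/\Lambda$ on $[t_n+0.03,t_{n+1}+0.03]$, which keeps $\mathsf N$ silent. On $[t_n+T/2,t_{n+1}]$, we then have $h_{\mathsf Y}\ge2-o(1)$. By Lemma 1(iii), throughout the next window,

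$$x_{\mathsf Y}\ge1/3,\qquad x_{\mathsf N}\le2\eta.$$

*Storing a 0.* If $X(n)=0$, then (10) gives $\Lambda x_{\mathsf R}=o(1)$ on $[t_n+T/2,t_{n+1}]$. Thus $h_{\mathsf N}\ge100-o(1)$ there. By Lemma 1(iii), $x_{\mathsf N}\ge1/3$ on $[t_n+T/2+\eta,t_{n+1}+0.02]$, which keeps $\mathsf Y$ silent. Throughout the next window,

$$x_{\mathsf N}\ge1/3,\qquad x_{\mathsf Y}\le2\eta.$$

The arguments so far do not depend on ${\rm In}(\mathsf G)$, so they apply to coins as well.

*Evaluation.* Consider a conjunction gate in the window of period $n+1$. If one of its literals is false, some member of ${\rm In}(\mathsf G)$ has trace at least $1/3$. As long as $\mathsf G$ has not fired, (10) gives

$$h_{\mathsf G}\le3+3\cdot10^5-10^7/3<-1,\tag{11}$$

so it does not fire. If all literals are true, then on $[t_{n+1},t_{n+1}+\eta_{\mathsf G}]$,

$$h_{\mathsf G}\ge3-10^7\Lambda\eta_{\mathsf G}-4\cdot10^7s'\eta=3-o(1),$$

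where we used $\beta_{\mathsf G}=10^7\Lambda-3$. So it fires.

*Readout.* For a gate that feeds no other gate, the sums over $\mathsf G'$ are empty. If $X(n-1)=X(n)=1$, then $\mathsf N$ is silent from $t_{n-1}+0.03$ until $t_{n+1}$. Hence $h_{\mathsf Y}\ge1$ throughout period $n$, and Lemma 1(iii) applies.

If both values are 0, then $h_{\mathsf N}\ge1$ on $[t_{n-1}+T/2,t_{n+1}]$. Hence $\mathsf Y$ is silent from $t_{n-1}+T/2+\eta$ until $t_{n+1}$, and $z_{\mathsf Y}=0$ throughout period $n$. ∎

An empty conjunction has the constant value 1. Lowering its external current by $10^7\Lambda$ makes it the constant 0, as in (11). This is how input bits can be supplied.

### Appendix IV: Random bits from the background

We call the neurons $\mathsf G$ and $\mathsf Q$ of a coin a *coin pair*. Let $\mathcal F_n$ be generated by the history of the network up to $t_n+1$, together with the entire background input of all neurons outside the coin pairs. It determines all gate values up to step $n$.

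**Lemma 4.** *There is a constant $p_0>0$ such that, for $n\ge2$ and conditionally on $\mathcal F_n$, the coin values at step $n+1$ are independent, and each takes both values with probability at least $p_0$.*

*Proof.* *Independence.* By the strong Markov property, the background trains of the coin pairs after $t_n+1$ are independent Poisson processes, independent of $\mathcal F_n$.

No neuron of type $\mathsf G$ fires in $[t_n+1,t_{n+1}]$, and each $\mathsf Q$ is connected only to its own $\mathsf G$. During this interval, the new background spikes of the coin pairs therefore have no effect on the rest of the network. In particular, $t_{n+1}$ is $\mathcal F_n$-measurable.

In the next window, $\mathsf C$ does not fire again, and the relay of a coin does not fire before its $\mathsf G$. Each coin value is thus a function of $\mathcal F_n$ and the new background spikes of its own pair. This proves independence.

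*Both outcomes occur.* From time $t_{n+1}-20$ on, whatever remains of either background current of $\mathsf Q$ from before $t_n+1$ is at most

$$(\Lambda/2)\,e^{-(T-21.01)}<10^9.$$

The new spikes add at most a stationary shot noise. Such a process stays below 1 on a given interval of length 21 with a fixed positive probability. Indeed, it lies below some fixed level with probability $1/2$, and a sufficiently long gap in the arrivals has positive probability.

If this happens for the excitatory input on $[t_{n+1}-20,t_{n+1}+1]$, then $H_{\mathsf Q}+\xi_{\mathsf Q}<0$ there, and $\mathsf Q$ is silent. In the window, $10^7x_{\mathsf Q}\le10^7e^{-20}<1$. Hence $\mathsf G$ fires, as in AIII.

For the other outcome, note that $H_{\mathsf Q}$ is bounded below by a constant on $[t_{n+1}-1,t_{n+1}]$, because $\Lambda x_{\mathsf G}\le3$ there. With a fixed positive probability, the new inhibitory current stays below 1 on this interval, and a large but constant number of excitatory spikes arrives in the preceding unit interval. Since $D_{\mathsf Q}$ is a constant, this number can be chosen so that

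$$H_{\mathsf Q}+\xi_{\mathsf Q}\ge2C_{\rm m}D_{\mathsf Q}\quad\text{on }[t_{n+1}-1,t_{n+1}].$$

By (4), $\mathsf Q$ is then either refractory at $t_{n+1}-1$ or fires before $t_{n+1}$. In both cases, $x_{\mathsf Q}\ge e^{-2.02}>0.1$ throughout the window. Inequality (11) still holds with $0.1$ in place of $1/3$, so $\mathsf G$ does not fire. ∎

### Appendix V: Proof of Theorem 1

Let the given circuit use $m\le s$ random bits. We replace each of them by the parity of $\ell$ coins. By Lemma 4, the parities of coins from one step are, conditionally on the past, within total variation $m(1-2p_0)^\ell$ of independent fair bits. This is at most $\delta/2$ for some $\ell=O(\log(s/\delta))$.

Write the resulting map as a feed-forward circuit $\Phi$ of conjunction gates. Choose an integer $L\ge\max(10,4/\varepsilon)$ that exceeds its depth by at least 2. We add three standard components. Primes denote values at the next step.

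*Timer.* Take gates $e_1,\dots,e_{L-1}$ with

$$e_1'=\bigwedge_i\neg e_i,\qquad e_{i+1}'=e_i.$$

From any state, they are all zero within $L-1$ steps. After that, $e_1=1$ exactly once every $L$ steps. We discard the first of these regular pulses and denote the steps of the others by $n_0,n_1,\dots$. Since Lemma 3 applies from step 2 on, $n_0\le2L+2$.

*Registers.* To hold a literal $v$, take gates $r_1,\dots,r_L,\bar r$ with

$$r_1'=e_1\wedge v,\qquad r_{i+1}'=r_i,\qquad\bar r'=\bigwedge_i\neg r_i.$$

At steps $n_k+2,\dots,n_k+L+1$, the literal $\neg\bar r$ equals $v(n_k)$. We hold the $m\ell$ coins and the $d$ outputs of $\Phi$ in this way, and use the held values as the inputs of $\Phi$.

Let $\tilde Z_k$ and $V_k$ be the output and coin values at step $n_k$. Since $\Phi$ settles before the next pulse,

$$\tilde Z_{k+1}=\Phi(\tilde Z_k,V_k).$$

*Outputs.* Copy the held $\tilde Z_k$ into $d$ gates that feed no other gate. Their neurons $\mathsf Y$ are the visible neurons. These gates equal $\tilde Z_k$ at the $L$ steps starting from $n_k+3$.

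The machine has $s'={\rm poly}(s,1/\varepsilon,\log(1/\delta))$ gates. For a sufficiently large constant $c$, we choose the smallest $T$ with

$$\Lambda\ge\max\left\{c,\ s'^4,\ (4d/\varepsilon)^2,\ c\log(1/\delta)\right\}.$$

The network has at most $5s'+4$ neurons and cost $O(\Lambda^4)$.

Set $\Theta=LT$ and $\sigma_k=t_{n_k+3}$. Lemma 2 gives the stated bounds on $\sigma_k$. By Lemma 3, the visible state of the capped network differs from $\tilde Z_k$ for a fraction of at most $2/L+2d\eta\le\varepsilon$ of $[\sigma_k,\sigma_{k+1}]$.

The event $\{n_k=n+1\}$ is determined by the gate values up to step $n$. On this event, so are $\tilde Z_0,\dots,\tilde Z_k$. By Lemma 4, the conditional law of $\tilde Z_{k+1}$ given $\tilde Z_0,\dots,\tilde Z_k$ is therefore within $\delta/2$ of $\mathcal P(\tilde Z_k,\cdot)$. Coupling step by step gives a chain $Z$ with kernel $\mathcal P$ that agrees with $\tilde Z$ for $M$ steps, except with probability $M\delta/2$.

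Finally, $\sigma_M\le6M\Theta$. By (8) and the choice of $\Lambda$, the capped and true networks agree up to this time, except with probability $M\delta/2$. ∎

### Appendix VI: Proof of Theorem 2

Suppose that a kernel $\mathcal P$, a distribution $\pi$ and an integer $M\ge1/\varepsilon$ satisfy

$$\Big\|\frac1M\sum_{k<M}\mathcal P^k(z,\cdot)-\pi\Big\|\le3\varepsilon\quad\text{for all }z.\tag{12}$$

Apply Theorem 1 with any $\delta\le\varepsilon/M$. The intervals $[\sigma_0,\sigma_M]$ and $[0,M\Theta]$ differ by a set of length at most $8\Theta+\varepsilon M\Theta\le9\varepsilon M\Theta$. With probability at least $1-\varepsilon$, the empirical distribution of the visible state on $[0,M\Theta]$ is therefore within $O(\varepsilon)$ of that of $Z_0,\dots,Z_{M-1}$. Taking expectations and using (12) gives $\|p_{M\Theta}-\pi\|=O(\varepsilon)$.

The background is stationary, and the initial state was allowed to depend on its past. The same bound thus holds on every later block of length $M\Theta$. For $t\ge M\Theta/\varepsilon$, the last incomplete block contributes at most $\varepsilon$, so $\|p_t-\pi\|=O(\varepsilon)$. The implied constants are absolute, and we remove them by rescaling $\varepsilon$. It remains to verify (12) in each case.

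(a) Let $\mathcal P(z,\cdot)=\pi$ for every $z$, and take $M=\lceil1/\varepsilon\rceil$.

(b) The Gibbs sampler moves between any two states in $d$ steps with probability at least $[d(1+e^{d\lambda})]^{-d}$. Its mixing time $t_{\rm mix}$ is thus at most $e^{{\rm poly}(d,\lambda)}$. It satisfies (12) with right-hand side $2\varepsilon$ for some $M=O(t_{\rm mix}\varepsilon^{-1}\log\varepsilon^{-1})$.

A circuit of size ${\rm poly}(d,\lambda,\log(M/\varepsilon))$ implements one Gibbs step to within $\varepsilon/M$, which adds at most $\varepsilon$ in (12). If this precision and $\delta$ are chosen from the general bound on $t_{\rm mix}$, the same synapses serve for all admissible biases, whose digits can then be input bits.

(c) We use a deterministic chain. Its state consists of a seed $\omega$, a configuration of the Turing machine, a display register, and a counter modulo $M_0=2^{{\rm poly}(s)}$, where $M_0$ exceeds the running time of the machine.

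Each step advances the counter and the machine, leaving halted configurations unchanged. When the counter wraps around, the output of the machine is copied to the display, $\omega$ is incremented modulo $2^m$, and the machine is restarted on the new seed. This update has a circuit of size ${\rm poly}(s)$.

From any state, the chain enters one and the same cycle of length $2^mM_0$ within $2M_0$ steps. It therefore satisfies (12), for the uniform distribution on this cycle, with $M=\lceil2^mM_0/\varepsilon\rceil$. Under this distribution, the display has the law of $f(\omega)$. We keep only the display neurons visible. ∎

### Appendix VII: Proof of Theorem 3

(a) Given a quantified Boolean formula, let $f$ be its truth value, which is computable in polynomial space. Theorem 2(c), with $m=0$ and $\varepsilon=0.01$, gives a polynomial-time reduction. The cost is polynomial, so the weights can be written in unary.

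(b) We combine two standard tools. The first is Stockmeyer's theorem [16]: a sum of nonnegative integers computed by a given circuit can be estimated within a factor $3/2$, with exponentially small failure probability, in randomized polynomial time with an NP oracle. The second is the self-correction of low-degree polynomials [17,18].

Let $f_n:\{0,1\}^n\to\{0,1\}$ be the indicator of a PSPACE-complete language on inputs of length $n$. Let $\mathbb F$ be a field of characteristic 2 with $4n<|\mathbb F|\le8n$. The multilinear extension $\hat f_n:\mathbb F^n\to\mathbb F$ has degree at most $n$ and is computable in polynomial space.

Let $\pi_n$ be the law of $(\omega,\hat f_n(\omega))$ for uniform $\omega\in\mathbb F^n$. Theorem 2(c) gives a network of cost ${\rm poly}(n)$ whose long-run distributions are all within $1/400$ of $\pi_n$. An energy-based model $q$ as in the statement then satisfies $\|q-\pi_n\|\le1/100$.

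Call $\omega$ *good* if

$$q(\omega,\hat f_n(\omega))\ge\tfrac12|\mathbb F|^{-n}\qquad\text{and}\qquad\sum_{v\ne\hat f_n(\omega)}q(\omega,v)\le\tfrac18|\mathbb F|^{-n}.$$

The first condition fails for at most a fraction $2/100$ of the points, and the second for at most $8/100$. At a good point, the correct value has at least four times the weight of any other. Given the circuit for $q$ as advice, we can therefore find $\hat f_n(\omega)$ by estimating the unnormalized weights of all $v\in\mathbb F$.

To evaluate $f_n$ at an arbitrary input $\omega_0$, choose $\omega_1\in\mathbb F^n$ uniformly. Apply this procedure at the points $\omega_0+\alpha\omega_1$ with $\alpha\ne0$, of which there are at least $4n$. Each point is uniform. By Markov's inequality, with probability at least $0.7$, fewer than a third of them fail to be good.

The restriction of $\hat f_n$ to this line has degree at most $n$. Reed–Solomon decoding thus recovers it, including its value $f_n(\omega_0)$ at $\alpha=0$. Amplifying the success probability and fixing the random bits as further advice gives ${\rm PSPACE}\subseteq{\rm P}^{\rm NP}/{\rm poly}$.

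In particular, ${\rm NP}^{\rm NP}\subseteq{\rm P}^{\rm NP}/{\rm poly}$. The Karp–Lipton theorem [19] states that ${\rm NP}\subseteq{\rm P}/{\rm poly}$ collapses the polynomial hierarchy to its second level, and it holds relative to any oracle. Applied relative to an NP oracle, it gives a collapse to the third level. ∎
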